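# The Exact Speedup of Sparse Kaczmarz by Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The randomized sparse Kaczmarz method with averaging (RSKA) combines $\eta$ row updates, computed in parallel, with a relaxation parameter $\alpha$. Its advantage over the sequential method has so far been inferred by comparing upper bounds. We determine the running time itself, from above and from below, on every instance. We show that RSKA stays close, for all time, to a deterministic flow that depends on neither $\eta$ nor $\alpha$. The estimate needs no small step size and contains no condition number. It follows that the speedup equals $\alpha$ for every matrix, right hand side and strongly convex objective, up to a remainder whose order cannot be improved. For sparse solutions we also prove a cutoff. As the shrinkage parameter $\lambda$ grows, the error stays bounded away from zero until iteration $\lambda s_*\|A\|_F^2/\alpha+O(\sqrt\lambda)$ and then decays at a rate independent of $\lambda$. Here $s_*$ is the time at which the inverse scale space flow stops. This holds for all $\alpha$ below an explicit threshold, which can lie far beyond the usual range. We also treat noisy data.

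## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have nonzero rows $a_i^T$, let $b\in\operatorname{Range}(A)$, and let $f:\mathbb R^n\to\mathbb R$ be 1-strongly convex. We seek the solution $\hat x$ of
$$\min_x f(x)\quad\text{s.t.}\quad Ax=b. \tag{1.1}$$
The main example is $f_\lambda(x)=\lambda\|x\|_1+\frac12\|x\|^2$, which promotes sparsity. The gradient of its conjugate is the soft shrinkage $S_\lambda(z)=\operatorname{sign}(z)\max\{|z|-\lambda,0\}$.

The RSKA method of Tondji and Lorenz [23] draws a list $\tau_k$ of $\eta$ independent row indices, with probabilities $p_i>0$, and sets
$$x_{k+1}^*=x_k^*-\frac1\eta\sum_{i\in\tau_k}w_i\frac{\langle a_i,x_k\rangle-b_i}{\|a_i\|^2}\,a_i,\qquad x_{k+1}=\nabla f^*(x_{k+1}^*). \tag{1.2}$$
As in [23], the weights and probabilities are coupled by
$$\frac{p_iw_i}{\|a_i\|^2}=\frac{\alpha}{\|A\|_F^2}=:h\qquad\text{for all }i. \tag{1.3}$$
*Uniform weights* means $w_i=\alpha$ and $p_i=\|a_i\|^2/\|A\|_F^2$. With $\eta=\alpha=1$ this is the randomized sparse Kaczmarz method (RSK).

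For $f_\lambda$ and uniform weights, [23] shows that each iteration reduces the expected Bregman distance to $\hat x$ at least by the factor
$$1-\frac{\alpha}{\gamma\|A\|_F^2}\Big(1-\frac{\alpha}{2\alpha^*}\Big),\qquad \alpha^*=\frac{\eta}{1+(\eta-1)\|A\|^2/\|A\|_F^2}. \tag{1.4}$$
This suggests choosing $\alpha=\alpha^*$ and expecting a speedup of $\alpha^*$ over RSK. However, the constant $\gamma$ is governed by the worst of all column submatrices of $A$, and (1.4) can overestimate the running time by an arbitrary factor. A ratio of two such bounds does not tell which method is faster. The experiments in [23] also show that values $\alpha>\alpha^*$ do better than $\alpha^*$, and that the error stagnates for long periods. The bound explains neither effect.

We therefore ask how much faster averaging really is on a given problem. Let $K(\epsilon)$ be the number of iterations that RSKA needs to reduce the Bregman distance by the factor $\epsilon$. For normalized rows, uniform weights and $\alpha=\alpha^*$, we prove
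$$\mathbb E K_{\rm RSK}(\epsilon+\zeta)-\frac{6m}{\zeta}\ \le\ \alpha^*\,\mathbb EK(\epsilon)\ \le\ \mathbb EK_{\rm RSK}(\epsilon-\zeta)+\frac{6m}{\zeta} \tag{1.5}$$
whenever $0<\zeta<\epsilon$ and $\epsilon+\zeta\le1$. This holds for every $A$, $b$, $f$ and $\eta$. The iteration counts can be arbitrarily large, while the remainder depends only on $m$ and $\zeta$.

### 1.1 Related work

**Averaging for quadratic objectives.** For $\lambda=0$, averaged Kaczmarz methods are analyzed in [15, 16, 21], and mini-batch least squares in [8, 10, 14]. The iteration is then linear. Its mean and covariance satisfy closed recursions, which give lower bounds and a description of the initial phase [11, 21]. Comparisons with gradient flow are also available [1]. For $\lambda>0$ there are no such recursions.

**Sparse Kaczmarz methods.** The sparse Kaczmarz method goes back to [13], and linear convergence of RSK was proved in [22]. Petra [20] identified it with dual coordinate descent. Work after [23] adds acceleration [25], adaptive relaxation [6, 26] and noise-aware weights [24]. Ill-posed problems are treated in [12]. These analyses give upper bounds. To our knowledge, no matching upper and lower bounds for arbitrary individual instances were known for $\lambda>0$.

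**Continuous time.** The ODE method of stochastic approximation [2] compares an algorithm with a flow as the step size tends to zero, typically on bounded time intervals. Kaczmarz steps are not small, and the relevant times are long. Our model is instead the time-uniform error estimate for the deterministic implicit Euler scheme in [18]. We combine it with a Lyapunov function of the kind used for coordinate descent by Nesterov [17], in which we replace the fixed minimizer by a moving point of the flow. The inverse scale space flow is due to [4]. Its finite termination and its relation to the linearized Bregman method are studied in [5, 19].

### 1.2 Contribution and organization

- We show that RSKA follows one deterministic flow for all time, throughout the parameter range of [23] (Theorem 4.3).
- We deduce two-sided bounds for the iteration count and the speedup on every instance (Theorem 4.4 and Corollary 4.5).
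- For every sparse problem we find the iteration count as $\lambda\to\infty$, including its leading constant, under much larger over-relaxation (Theorem 4.10).
- We show that the deviation from the flow remains free of condition numbers for noisy data (Theorem 4.12).

Section 2 collects basic facts, and Section 3 introduces the flows. Section 4 contains the main results. Section 5 gives examples on sharpness, and Section 6 concludes.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $e_i$ for the unit vectors, and $t_+=\max\{t,0\}$. The matrix $A_J$ consists of the columns of $A$ indexed by $J$, and $a_{i,J}^T$ is its $i$th row. Let $\tilde\sigma$ be the smallest positive singular value among all $A_J$. Let $|x|_{\min}$ be the smallest modulus of a nonzero entry of $x$. The constant in (1.4) is $\gamma=\tilde\sigma^{-2}(1+2\lambda/|\hat x|_{\min})$.

We put $V=\operatorname{Range}(A)$ and denote the orthogonal projector onto $V$ by $\Pi$. The expectation conditional on $\tau_0,\dots,\tau_{k-1}$ is $\mathbb E_k$.

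## 2 Basic notions

The conjugate $f^*$ is convex with a 1-Lipschitz gradient. Hence, for all $z,z'$,
$$\tfrac12\|\nabla f^*(z')-\nabla f^*(z)\|^2\le f^*(z')-f^*(z)-\langle\nabla f^*(z),z'-z\rangle\le\tfrac12\|z'-z\|^2. \tag{2.1}$$
For $x=\nabla f^*(x^*)$, the Bregman distance satisfies
$$D_f^{x^*}(x,\hat x)=f^*(x^*)-\langle x^*,\hat x\rangle+f(\hat x)\ge\tfrac12\|x-\hat x\|^2.$$

We use two standard facts about a nonnegative supermartingale $(Z_k)$. Optional stopping gives $\mathbb EZ_K\le\mathbb EZ_0$ for every almost surely finite stopping time $K$. Ville's inequality gives $\mathbb P(\sup_kZ_k\ge a)\le\mathbb EZ_0/a$ for $a>0$.

**Definition 2.1.** Let
$$M_k=\frac h\eta\sum_{i\in\tau_k}\frac{e_ie_i^T}{p_i},\qquad T=\frac1{2\eta}\operatorname{Diag}(w_1,\dots,w_m)+\frac h2\Big(1-\frac1\eta\Big)AA^T,$$
and
$$\beta=1-\|T\|,\qquad d=\max_i\frac{\Pi_{ii}}{p_i},\qquad \nu=1+\frac{d-1}\eta,\qquad \Lambda=\frac\nu\beta\quad(\text{if }\beta>0).$$

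The condition on $\alpha$ in [23] implies $\beta>0$. For uniform weights, $\beta=1-\alpha/(2\alpha^*)$. Since $\sum_i\Pi_{ii}=\operatorname{rank}A$ and $\Pi_{ii}\le1$,
$$\operatorname{rank}A\le d\le1/\min_ip_i.$$
For normalized rows, uniform weights and $\alpha\le\alpha^*$, we thus have $d\le m$ and $\Lambda\le2(1+m/\eta)$. In this case $\Lambda$ iterations amount to about two passes over the matrix.

**Lemma 2.2.** For $r\in\mathbb R^m$ and any matrix $B$ with $m$ columns, $\mathbb EM_kr=hr$ and
$$\mathbb E\|BM_kr\|^2=\frac{h^2}\eta\sum_i\frac{\|Be_i\|^2}{p_i}r_i^2+h^2\Big(1-\frac1\eta\Big)\|Br\|^2. \tag{2.2}$$
In particular,
$$\mathbb E\|A^TM_kr\|^2\le2h(1-\beta)\|r\|^2,\qquad \mathbb E\|\Pi M_kr\|^2\le h^2\nu\|r\|^2. \tag{2.3}$$

*Proof.* The vector $BM_kr$ is the mean of $\eta$ independent copies of $hr_iBe_i/p_i$, each with expectation $hBr$. This gives the two identities, as in [15, Lemma 1]. For $B=A^T$, the right side of (2.2) equals $2h\langle r,Tr\rangle$ by (1.3). For $B=\Pi$, use $\|\Pi e_i\|^2=\Pi_{ii}\le dp_i$. ∎

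## 3 Interpretations

### 3.1 Dual coordinate descent and its flow

We allow (1.2) to be run with data $b^\delta$ in place of $b$, where $\|b^\delta-b\|\le\delta$. The starting point is $x_0^*=A^Ty_0$ with an arbitrary $y_0\in V$. For $y\in V$ define
$$x(y)=\nabla f^*(A^Ty),\qquad g(y)=f^*(A^Ty)-\langle b^\delta,y\rangle,\qquad \Delta(y)=D_f^{A^Ty}(x(y),\hat x).$$
The gradient of $g$ on $V$ is $\nabla g(y)=\Pi(Ax(y)-b^\delta)$. For $\delta=0$ we have $\Delta=g+f(\hat x)$. Moreover $\min\Delta=0$, because (1.1) has a Lagrange multiplier.

Since $A^T\Pi=A^T$, the iterates are $x_k^*=A^Ty_k$ and $x_k=x(y_k)$, where
$$y_{k+1}=y_k-\Pi M_kr_k,\qquad r_k=Ax_k-b^\delta.$$
We write $\Delta_k=\Delta(y_k)$. We compare these iterates with the gradient flow
$$\dot Y=-\nabla g(Y),\qquad Y(0)=y_0,\qquad X(t)=x(Y(t)). \tag{3.1}$$
It exists for all $t\ge0$ because $\nabla g$ is Lipschitz, and $\frac d{dt}g(Y)=-\|\nabla g(Y)\|^2$. It does not depend on $\eta$, $\alpha$, the weights or the probabilities.

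### 3.2 The inverse scale space flow

In this subsection $f=f_\lambda$, $\delta=0$, $b\ne0$ and $y_0=0$. The set $\mathcal P=\{q\in V:\|A^Tq\|_\infty\le1\}$ is a polytope, since $A^T$ is injective on $V$. Its normal cone in $V$ at $q$ is $A\,\mathcal C(q)$, where
$$\mathcal C(q)=\{u\in\mathbb R^n: u_j(A^Tq)_j=|u_j|\text{ for all }j\}.$$
The inverse scale space flow is
$$\dot q(s)\in b-A\,\mathcal C(q(s)),\qquad q(0)=0. \tag{3.2}$$
By [3, Theorem 3.1], it has a unique Lipschitz solution in $\mathcal P$, whose right derivative is the element of least norm on the right side. The solution depends only on $A$ and $b$.

The next two lemmas collect facts of a known kind (cf. [5, 7, 9, 19]). We prove them because we need their dependence on $\lambda$.

**Lemma 3.1.** There are $s_*\in(0,\infty)$ and $v_0>0$ such that $q(s)$ equals a fixed $q_*$ for $s\ge s_*$, $b\in A\,\mathcal C(q_*)$, and
$$\langle b,q_*-q(s)\rangle\ge v_0^2(s_*-s)\qquad(0\le s\le s_*). \tag{3.3}$$
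Moreover, $\dot q=b-Au(s)$, where $u(s)\in\mathcal C(q(s))$ takes finitely many values.

*Proof.* There are finitely many cones $\mathcal C(q)$. In each, fix a vector $u$ such that $Au$ is the projection of $b$ onto $A\,\mathcal C(q)$. Then $\dot q=b-Au$ is orthogonal to $Au$, so $\frac d{ds}\langle b,q\rangle=\|\dot q\|^2$. The velocity vanishes exactly on the face of $\mathcal P$ that maximizes $\langle b,\cdot\rangle$. Elsewhere its norm is at least some $v_0>0$. Since $\mathcal P$ is bounded, the face is reached at a finite first time $s_*$, and $q$ then stays fixed. The origin is not on that face, so $s_*>0$. Integration gives (3.3). ∎

**Lemma 3.2.** There are $z\in V$ and $C>0$ such that the following hold for all large $\lambda$.

(a) The solution $\hat x$ does not depend on $\lambda$, it lies in $\mathcal C(q_*)$, and $\Delta(\lambda q_*+z)=0$.

(b) The curve $Q(t)=\lambda q(t/\lambda)$ satisfies $\|Y(t)-Q(t)\|^2\le Ct$ for all $t\ge0$.

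(c) For all $y\in V$,
$$\tilde\sigma^{-2}\|Ax(y)-b\|^2\ge\|x(y)-\hat x\|^2\ge\min\{2\Delta(y),|\hat x|_{\min}^2\}.$$

*Proof.* (a) Let $\bar x$ be the element of least norm in $\{u\in\mathcal C(q_*):Au=b\}$. By the optimality conditions, $\bar x$ is the projection of $A^Tz$ onto $\mathcal C(q_*)$ for some $z\in V$. For large $\lambda$, this projection agrees with $S_\lambda(\lambda A^Tq_*+A^Tz)$ in every coordinate. So $\bar x=x(\lambda q_*+z)$ and $A\bar x=b$, which means $\bar x=\hat x$.

(b) With $u=u(t/\lambda)$ we have $A^TQ+u\in\partial f(u)$ and $A^TY\in\partial f(X)$. Strong monotonicity of $\partial f$ gives, for almost all $t$,
$$\tfrac12\tfrac d{dt}\|Y-Q\|^2=-\langle X-u,A^T(Y-Q)\rangle\le-\|X-u\|^2-\langle X-u,u\rangle\le\tfrac14\|u\|^2.$$

(c) Let $x=x(y)$ and $e=x-\hat x$. The point $x$ is the unique minimizer of $f$ on $x+\ker A$. Suppose that $0\ne v\in\ker A$ has each $v_j$ between $0$ and $e_j$. Convexity in each coordinate gives $f(\hat x+v)+f(x-v)\le f(\hat x)+f(x)$, contradicting the uniqueness of the two minimizers. Hence the polyhedron
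$$\{v:\ Av=Ae,\ \ v_je_j\ge0\text{ for all }j,\ \ v_j=0\text{ if }e_j=0\}$$
is bounded. Its vertices are supported on linearly independent columns, so they have norm at most $\|Ae\|/\tilde\sigma$. As $e$ is a convex combination of them, the first inequality follows.

Write $A^Ty=x+\lambda\xi$ with $\xi\in\partial\|x\|_1$. Then $\Delta(y)=\frac12\|e\|^2+\lambda(\|\hat x\|_1-\langle\xi,\hat x\rangle)$. If $\|e\|<|\hat x|_{\min}$, then $x$ has the signs of $\hat x$ on the support of $\hat x$, and the last term vanishes. This proves the second inequality. ∎

## 4 Convergence analysis

We begin with two lemmas that hold for all $f$, $\delta$ and $\alpha>0$.

**Lemma 4.1.** For every $v\in V$,
$$\tfrac d{dt}\|Y-v\|^2\le-2\big(g(Y)-g(v)\big), \tag{4.1}$$
$$\mathbb E_k\|y_{k+1}-v\|^2\le\|y_k-v\|^2-2h\big(g(y_k)-g(v)\big)-h\|x_k-x(v)\|^2+h^2\nu\|r_k\|^2. \tag{4.2}$$
Furthermore,
$$\mathbb E_k\Delta_{k+1}\le\Delta_k-h\beta\|r_k\|^2+h\delta\|r_k\|. \tag{4.3}$$

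*Proof.* The left inequality in (2.1) gives
$$\langle\nabla g(y),y-v\rangle\ge g(y)-g(v)+\tfrac12\|x(y)-x(v)\|^2.$$
This proves (4.1). For (4.2), expand the square and use $\mathbb E_k\Pi M_kr_k=h\nabla g(y_k)$ and (2.3). The right inequality in (2.1) gives
$$\Delta_{k+1}\le\Delta_k-\langle M_kr_k,Ax_k-b\rangle+\tfrac12\|A^TM_kr_k\|^2.$$
Now (4.3) follows from (2.3) and $Ax_k-b=r_k+(b^\delta-b)$. ∎

The next lemma is the central step. If the flow and the method are advanced one after the other, all values of $g$ cancel.

**Lemma 4.2.** With $Y_k=Y(kh)$ and $X_k=X(kh)$,
$$\mathbb E_k\|y_{k+1}-Y_{k+1}\|^2\le\|y_k-Y_k\|^2-h\|x_k-X_{k+1}\|^2+h^2\nu\|r_k\|^2. \tag{4.4}$$

*Proof.* Integrate (4.1) with $v=y_k$ over $[kh,(k+1)h]$. Since $g(Y(t))$ is nonincreasing,
$$\|y_k-Y_{k+1}\|^2\le\|y_k-Y_k\|^2-2h\big(g(Y_{k+1})-g(y_k)\big).$$
Add (4.2) with $v=Y_{k+1}$. ∎

### 4.1 General result

In this subsection $\delta=0$, $\beta>0$ and $\Delta_0>0$.

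**Theorem 4.3 (RSKA follows the flow).** The sequence $Z_k=\|y_k-Y_k\|^2+h\Lambda\Delta_k$ is a supermartingale. For all $a>0$,
$$\mathbb P\Big(\sup_{k\ge0}\|y_k-Y_k\|^2\ge a\,h\Lambda\Delta_0\Big)\le\frac1a,\qquad\text{and}\qquad\sum_{k=0}^\infty\mathbb E\|x_k-X_{k+1}\|^2\le\Lambda\Delta_0.$$

*Proof.* Add $h\Lambda$ times (4.3) to (4.4). As $\Lambda\beta=\nu$, the residual terms cancel, and
$$\mathbb E_kZ_{k+1}\le Z_k-h\|x_k-X_{k+1}\|^2.$$
We have $Z_0=h\Lambda\Delta_0$. Ville's inequality gives the first bound, and summation gives the second. ∎

Define the times at which the method and the flow reach relative accuracy $\epsilon>0$:
$$K(\epsilon)=\min\{k:\Delta_k\le\epsilon\Delta_0\},\qquad t(\epsilon)=\min\{t:\Delta(Y(t))\le\epsilon\Delta_0\}.$$
The second is finite, by (4.1) with a minimizer $v$ of $\Delta$.

**Theorem 4.4 (Running time on every instance).**

(a) For all integers $k\ge0$ and $j\ge1$,
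$$\mathbb E\Delta_{k+j}\le\Delta(Y_k)+\frac{\Lambda\Delta_0}{2j},\qquad\Delta(Y_{k+j})\le\mathbb E\Delta_k+\frac{\Lambda\Delta_0}{2j}.$$

(b) For all $0<\epsilon'<\epsilon\le1$,
$$\mathbb E\Big(K(\epsilon)-\Big\lceil\frac{t(\epsilon')}h\Big\rceil\Big)_+\le\frac{\Lambda}{2(\epsilon-\epsilon')},\qquad\mathbb E\Big(\frac{t(\epsilon)}h-K(\epsilon')\Big)_+\le\frac{\Lambda}{2(\epsilon-\epsilon')}.$$

*Proof.* For the upper bounds we freeze the flow. Fix $k$ and put $U_i=\|y_i-Y_k\|^2+h\Lambda\Delta_i$ for $i\ge k$. By (4.2), (4.3) and Theorem 4.3,
$$\mathbb E_iU_{i+1}\le U_i-2h\big(\Delta_i-\Delta(Y_k)\big),\qquad\mathbb EU_k=\mathbb EZ_k\le h\Lambda\Delta_0. \tag{4.5}$$
Sum over $k\le i<k+j$. Since $\mathbb E\Delta_i$ is nonincreasing, the first inequality in (a) follows.

Next take $k=\lceil t(\epsilon')/h\rceil$ and $K=K(\epsilon)$. On $\{K>i\}$ we have $\Delta_i-\Delta(Y_k)\ge(\epsilon-\epsilon')\Delta_0$. Hence (4.5) gives
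$$\mathbb E[U_{i+1}1_{\{K>i+1\}}]\le\mathbb E[U_i1_{\{K>i\}}]-2h(\epsilon-\epsilon')\Delta_0\,\mathbb P(K>i).$$
Summing over $i\ge k$ proves the first inequality in (b). In particular, all $K(\epsilon)$ are almost surely finite.

For the lower bounds we freeze the method. Integrating (4.1) with $v=y_k$ shows that, on every sample path and for all $t\ge kh$,
$$2(t-kh)\big(\Delta(Y(t))-\Delta_k\big)\le\|y_k-Y_k\|^2\le Z_k. \tag{4.6}$$
The choice $t=(k+j)h$ gives the second inequality in (a). The choice $k=K(\epsilon')$ and $t=t(\epsilon)$, for which $\Delta(Y(t))=\epsilon\Delta_0$, gives
$$2h\big(t(\epsilon)/h-K(\epsilon')\big)_+(\epsilon-\epsilon')\Delta_0\le Z_{K(\epsilon')}.$$
Optional stopping completes the proof. ∎

The leading term of the iteration count is thus $t(\epsilon)\|A\|_F^2/\alpha$. The flow is the same for all parameter choices, so we can eliminate it.

**Corollary 4.5 (The speedup equals $\alpha$).** Run RSK and RSKA from the same point, the latter with uniform weights and $0<\alpha<2\alpha^*$. For $0<\epsilon'<\epsilon\le1$,
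$$\alpha\,\mathbb EK(\epsilon)\le\mathbb EK_{\rm RSK}(\epsilon')+\frac{3d}{\beta(\epsilon-\epsilon')},\qquad\mathbb EK_{\rm RSK}(\epsilon)\le\alpha\,\mathbb EK(\epsilon')+\frac{3d}{\beta(\epsilon-\epsilon')}.$$
In particular, (1.5) holds.

*Proof.* For RSK the constant $\Lambda$ equals $2d$. Apply Theorem 4.4(b) to both methods, comparing each with the flow at the level $(\epsilon+\epsilon')/2$. This gives both inequalities with the remainder
$$\max\{\alpha,1\}+\frac{\alpha\Lambda+2d}{\epsilon-\epsilon'}.$$
Since $\|A\|_F^2/\|A\|^2\le\operatorname{rank}A\le d$,
$$\alpha^*\nu=\frac{\eta+d-1}{1+(\eta-1)\|A\|^2/\|A\|_F^2}\le d,\qquad\text{and so}\qquad\alpha\le\alpha\nu\le2d(1-\beta). \tag{4.7}$$
Therefore $\alpha\Lambda+2d\le2d/\beta$ and $\max\{\alpha,1\}\le d/\beta$. ∎

The starting point is arbitrary, so these results apply anew to each digit gained during a run. Under an error bound this sharpens (1.4).

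**Corollary 4.6.** Suppose that $\Delta(y)\le\gamma\|Ax(y)-b\|^2$ on $V$. Put $N=\gamma\|A\|_F^2/\alpha$ and $\varsigma=\sqrt{\Lambda/N}$. Then
$$\mathbb E\Delta_k\le\exp\big(1-(1-5\varsigma)k/N\big)\,\Delta_0.$$

*Proof.* The claim is trivial for $\varsigma\ge1/5$, so assume $\varsigma<1/5$. The flow satisfies $\Delta(Y(t))\le e^{-t/\gamma}\Delta_0$. By Theorem 4.4(a), a block of $\lceil N\rceil+\lceil\varsigma N\rceil$ iterations, started anywhere, multiplies the expected error by at most $e^{-1}+\varsigma/2\le e^{-(1-2\varsigma)}$. Since $\varsigma N\ge1$, the block has length at most $(1+3\varsigma)N$. Iterate, using the monotonicity of $\mathbb E\Delta_k$ and $(1-2\varsigma)/(1+3\varsigma)\ge1-5\varsigma$. ∎

For large $\gamma$, the factor $1-\alpha/(2\alpha^*)$ in (1.4) therefore disappears. It is this factor that made $\alpha^*$ appear optimal.

**Remark 4.7 (Size of the leading term).** Let $\rho(\epsilon)$ be the distance from $y_0$ to $\{\Delta\le\epsilon\Delta_0\}$. The bound $\int\|\dot Y\|^2\le\Delta_0$ with Cauchy–Schwarz, and (4.1), give
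$$\rho(\epsilon)^2/\Delta_0\le t(\epsilon)\le\rho(\epsilon/2)^2/(\epsilon\Delta_0).$$
So the running time is governed by the size of approximate Lagrange multipliers.

For $f_\lambda$ and $y_0=0$ we also have $t(\epsilon)\ge(1-\epsilon)f(\hat x)/\|b\|^2$, because the speed of a convex gradient flow does not increase. With normalized rows and uniform weights, (4.7) gives $h\Lambda\le2/\beta$, and hence
$$\frac{\Lambda}{t(\epsilon)/h}\le\frac{2\|b\|^2}{\beta(1-\epsilon)f(\hat x)}.$$
This is small for large $\lambda$. It is also small for random systems with $m\ll n$, where $\|b\|^2$ is typically about $\frac mn\|\hat x\|^2$.

**Remark 4.8 (Weights).** The choice of weights is left open in [23]. Under (1.3), they enter the leading term only through their mean $\alpha=\sum_ip_iw_i$. Moreover,
$$\|T\|\ge\max\Big\{\frac\alpha{2\eta},\ \frac h2\Big(1-\frac1\eta\Big)\|A\|^2\Big\}\ge\frac\alpha{4\alpha^*}.$$
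Within the range $\beta>0$, no coupled weights can thus improve the leading term by more than a factor of two over uniform ones. Positive weights that violate (1.3) are covered as well. Rescaling the equations so that $\|a_i\|^2=p_iw_i$ leaves (1.2) unchanged and enforces (1.3). The relevant flow is then that of the rescaled system.

**Remark 4.9 (Coordinate descent).** The proof of Theorem 4.4 uses only the convexity of $g$, the first two moments of the step, and (4.3). It therefore applies to any differentiable convex $g$ on $\mathbb R^m$ that has a minimizer and a coordinatewise $L$-Lipschitz gradient, with $\Delta=g-\min g$. For uniform randomized coordinate descent with step $1/L$, the constants are $h=1/(mL)$, $\nu=m$, $\beta=\frac12$ and $\Lambda=2m$.

### 4.2 Cutoff for sparse solutions

We return to the setting of Section 3.2 and use uniform weights. Let $\mathcal J$ be the finite family of sets $\{j:|(A^Tq(s))_j|=1\}$ for $0\le s\le s_*$, and let $J_*$ be the set at $s_*$. Put $L_\emptyset=0$ and
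$$L_J=\max_{\substack{r\in\operatorname{Range}(A_J)\\\|r\|=1}}\ \frac{\|A\|_F^2}\eta\sum_i\frac{\|a_{i,J}\|^2}{\|a_i\|^2}r_i^2+\Big(1-\frac1\eta\Big)\|A_J^Tr\|^2,\qquad\alpha_c=\frac{2\|A\|_F^2}{\max_{J\in\mathcal J}L_J}.$$
Since $L_J\le\|A\|_F^2/\alpha^*$, we always have $\alpha_c\ge2\alpha^*$. The next theorem needs no genericity, incoherence or strict complementarity.

**Theorem 4.10 (Cutoff).** Fix $A$, $b\ne0$, $\eta$ and $0<\alpha<\alpha_c$, and put
$$k_\lambda=\lambda s_*\|A\|_F^2/\alpha.$$
There is $c>0$ with the following property. For every $\omega\in(0,1)$ there is $C>0$ such that, for all large $\lambda$, with probability at least $1-\omega$,
$$\begin{aligned}\|x_k-\hat x\|&\ge|\hat x|_{\min}&&\text{for all }k\le k_\lambda-C\sqrt\lambda,\\ \|x_k-\hat x\|^2&\le2e^{-c(k-k_\lambda-C\sqrt\lambda)}&&\text{for all }k\ge k_\lambda+C\sqrt\lambda.\end{aligned}$$

*Proof.* All constants are independent of $\lambda$, and $C$ may change from line to line. Put $\beta_c=1-\alpha/\alpha_c$ and $k_*=\lceil k_\lambda\rceil$.

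*Step 1: Localization.* The open sets
$$O_J=\{p\in V:|(A^Tp)_j|<1\text{ for all }j\notin J\},\qquad J\in\mathcal J,$$
cover the compact path of $q$. Hence there is $\varrho>0$ such that each closed ball of radius $\varrho$ centered on the path lies in one $O_J$. After decreasing $\varrho$, the ball around $q_*$ lies in $O_{J_*}$.

We have $\|M_k\|\le\bar M:=h/\min_ip_i$. Let
$$c_0=\frac{\varrho}{2+2\bar M\|A\|^2},\qquad\theta=\inf\{k:\|y_k-Q(kh)\|>c_0\lambda\}.$$
Let $k<\theta$. Since $S_\lambda(A^TQ)=0$, we have $\|x_k\|\le\|A\|c_0\lambda$. For large $\lambda$ it follows that
$$\|y_{k+1}-Q(kh)\|\le c_0\lambda+\bar M(\|A\|^2c_0\lambda+\|b\|)\le\varrho\lambda.$$
So $x_k$ and $x_{k+1}$ are supported in a set $J\in\mathcal J$ that does not depend on the samples, and we may take $J=J_*$ for $k\ge k_*$. Coordinates outside $J$ contribute nothing to $f^*=\frac12\|S_\lambda(\cdot)\|^2$ at either point. Therefore
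$$\Delta_{k+1}\le\Delta_k-\langle M_kr_k,r_k\rangle+\tfrac12\|A_J^TM_kr_k\|^2. \tag{4.8}$$
By (2.2) and the definition of $\alpha_c$,
$$\mathbb E\|A_J^TM_kr\|^2\le2h(1-\beta_c)\|r\|^2\qquad\text{for }r\in\operatorname{Range}(A_J). \tag{4.9}$$

*Step 2: The method follows $Q$.* Apply (4.9) to $r=Ax_k=r_k+b$. The triangle inequality gives
$$\big(\mathbb E_k\|A_J^TM_kr_k\|^2\big)^{1/2}\le\sqrt{2h(1-\beta_c)}\,\|r_k\|+C.$$
By (4.8) and Young's inequality, there is $C_1$ such that
$$\mathbb E_k\Delta_{k+1}\le\Delta_k-\tfrac12h\beta_c\|r_k\|^2+C_1\qquad(k<\theta).$$
Together with (4.4), this shows that
$$\|y_k-Y_k\|^2+\frac{2h\nu}{\beta_c}\big(\Delta_k+C_1(k_*-k)\big),$$
stopped at $\min\{\theta,k_*\}$, is a nonnegative supermartingale. Its initial value is $O(\lambda)$, since $\Delta_0=f_\lambda(\hat x)$. By Ville's inequality and Lemma 3.2(b), there is an event $G$ of probability at least $1-\omega/4$, determined by the first $k_*$ iterations, on which
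$$\|y_k-Q(kh)\|\le C\sqrt\lambda\qquad\text{for }k\le\min\{\theta,k_*\}. \tag{4.10}$$
For large $\lambda$ we have $C\sqrt\lambda<c_0\lambda$, so $\theta>k_*$ on $G$.

*Step 3: The lower bound.* Lemma 3.2(a) gives $\|\hat x\|_1=\langle b,q_*\rangle$. Since $f^*\ge0$, (3.3) and (4.10) imply that, on $G$ and for $k\le k_\lambda$,
$$\Delta_k\ge f(\hat x)-\langle b,y_k\rangle\ge\tfrac12\|\hat x\|^2+v_0^2h(k_\lambda-k)-C\sqrt\lambda.$$
With a larger $C$, we get $2\Delta_k\ge|\hat x|_{\min}^2$ for all $k\le k_\lambda-C\sqrt\lambda$. Lemma 3.2(c) gives the first claim.

*Step 4: The method stays localized.* Let $k_*\le k<\theta$. Both $x_k$ and $\hat x$ are supported in $J_*$, so (4.9) applies to $r_k$ itself. By (4.8) and Lemma 3.2(c), there is $c\in(0,1)$, independent of $\omega$, with
$$\mathbb E_k\Delta_{k+1}\le\Delta_k-h\beta_c\|r_k\|^2\le\Delta_k-c\min\{\Delta_k,1\}. \tag{4.11}$$
Let $\hat y=\lambda q_*+z$ be the point from Lemma 3.2(a), and put $U_k=\|y_k-\hat y\|^2+(h\nu/\beta_c)\Delta_k$. Then (4.2) and (4.11) give
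$$\mathbb E_kU_{k+1}\le U_k-2h\Delta_k\qquad(k_*\le k<\theta). \tag{4.12}$$
On $G$ we have $U_{k_*}\le C\lambda$, by (4.10) and $\Delta(y)\le\frac12\|A\|^2\|y-\hat y\|^2$. If also $\theta<\infty$, then $U_\theta\ge(c_0\lambda/2)^2$ for large $\lambda$. Ville's inequality gives
$$\mathbb P(G\cap\{\theta<\infty\})\le C/\lambda\le\omega/4.$$

*Step 5: The upper bound.* For $k\ge k_*$ put $R_k=\Delta_k1_G1_{\{\theta>k\}}$. By (4.11),
$$\mathbb E_kR_{k+1}\le R_k-c\min\{R_k,1\}. \tag{4.13}$$
By (4.12), $\sum_{k\ge k_*}\mathbb ER_k\le C\lambda$. As $\mathbb ER_k$ is nonincreasing, $\mathbb ER_{k_1}\le C\sqrt\lambda$ for $k_1=k_*+\lceil\sqrt\lambda\rceil$.

Let $\kappa$ be the first $k\ge k_1$ with $R_k\le\omega/4$. Until then, the expected decrease in (4.13) is at least $c\omega/4$. Hence $\mathbb E(\kappa-k_1)\le C\sqrt\lambda$. By Markov's inequality, $\kappa\le k_\lambda+C\sqrt\lambda$ with probability at least $1-\omega/4$.

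By (4.13) again, the sequence $(1-c)^{-j}R_{\kappa+j}$, stopped when it first exceeds 1, is a supermartingale that starts at most at $\omega/4$. So it never exceeds 1, with probability at least $1-\omega/4$. Outside the four exceptional events,
$$\|x_k-\hat x\|^2\le2\Delta_k=2R_k\le2(1-c)^{k-\kappa}\qquad\text{for all }k\ge\kappa.\qquad∎$$

**Remark 4.11 (Over-relaxation).** Consider any tolerance $\epsilon_\lambda<|\hat x|_{\min}$ for $\|x_k-\hat x\|$ with $\log(1/\epsilon_\lambda)=o(\lambda)$. Theorem 4.10 also covers RSK, so the ratio of the two iteration counts tends to $\alpha$ in probability. On every instance, each $\alpha\in(\alpha^*,\alpha_c)$ is therefore faster than $\alpha^*$ once $\lambda$ is large. At leading order, the batch size matters only through $\alpha_c$.

The gain can be large. If $A$ has entries $\pm1$, then
$$\alpha_c=\min_{\emptyset\ne J\in\mathcal J}\frac{2n\eta}{|J|+(\eta-1)\|A_J\|^2/m}. \tag{4.14}$$
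If the sets $J$ have at most $\ell$ elements and nearly orthogonal columns, this is at least about $2n\eta/(\ell+\eta)$. In contrast, $\alpha^*\le\eta$.

| | Iterations | Type of result | Range of $\alpha$ |
|---|---|---|---|
| [23] | $\frac{\gamma\Vert A\Vert_F^2}{\alpha\beta}\log\frac1\epsilon$ | upper bound | $(0,2\alpha^*)$ |
| Theorem 4.4 | $\frac{t(\epsilon)\Vert A\Vert_F^2}{\alpha}$ | two-sided, explicit remainder | $(0,2\alpha^*)$ |
| Theorem 4.10 | $\frac{\lambda s_*\Vert A\Vert_F^2}{\alpha}$ | exact as $\lambda\to\infty$ | $(0,\alpha_c)$ |

*Table 1. Iteration counts for uniform weights.*

### 4.3 Noisy right hand sides

Now both the method and the flow use $b^\delta$, and the system may be inconsistent.

**Theorem 4.12 (Noisy case).** If $\beta>0$, then for every $N\ge1$,
$$\frac1N\sum_{k<N}\mathbb E\|x_k-X_{k+1}\|^2\le\frac{2\Lambda\Delta_0}N+\frac{h\Lambda}\beta\,\delta^2.$$
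For normalized rows and uniform weights, the last term is at most $2\delta^2/\beta^2$.

*Proof.* By (4.3) and Young's inequality,
$$\mathbb E_k\Delta_{k+1}\le\Delta_k-\tfrac12h\beta\|r_k\|^2+\frac{h\delta^2}{2\beta}.$$
Hence $h\sum_{k<N}\mathbb E\|r_k\|^2\le2\Delta_0/\beta+Nh\delta^2/\beta^2$. Summing (4.4) gives
$$\sum_{k<N}\mathbb E\|x_k-X_{k+1}\|^2\le\nu h\sum_{k<N}\mathbb E\|r_k\|^2.$$
This proves the bound. The last statement follows from (4.7) and $d\le m$. ∎

Any amplification of noise by ill-conditioning is thus already present in the deterministic flow. In time average, random sampling adds only an error of the order of the noise level.

## 5 Examples

The following examples test the sharpness of the results. All use uniform weights, exact data and $y_0=0$.

### 5.1 The remainder in Theorem 4.4

Let $m$ be even, $\eta\le m$, $\alpha\le\eta/3$, $h=\alpha/m$ and $k\ge1/h$. Put $\xi^2=1/(8hk)$ and $a^2=1-\xi^2$. Let $A$ be block diagonal with $m/2$ blocks
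$$\begin{pmatrix}a&\xi\\a&-\xi\end{pmatrix},$$
and take $\lambda=0$ and $\hat x=(1,0,1,0,\dots)$. Then $\Delta_0=m/4$, $\alpha\le\alpha^*$ and $\Lambda\le4m/\eta$. The flow converges quickly:
$$\Delta(Y(t))=e^{-4a^2t}\Delta_0\le e^{-3t}\Delta_0.$$

Let $z_j$ be the vector of even coordinates of $x_j$. Identity (2.2), with $B$ formed by the even rows of $A^T$, gives
$$\mathbb E_j\|z_{j+1}\|^2\ge(1-4h\xi^2)\|z_j\|^2+\frac{h^2m\xi^2}\eta\|r_j\|^2.$$
We also have
$$\mathbb E\|r_j\|^2\ge\|\mathbb Er_j\|^2=ma^2(1-2ha^2)^{2j},\qquad\sum_{j<k}(1-2ha^2)^{2j}\ge\frac{0.9}{4ha^2},$$
and $(1-4h\xi^2)^k\ge\frac12$. Together these yield
$$\mathbb E\Delta_k\ge\tfrac12\mathbb E\|z_k\|^2\ge\frac{m}{36\eta k}\Delta_0\ge\frac{\Lambda\Delta_0}{144k}.$$
So the remainder in the first bound of Theorem 4.4(a) has the correct order in $m$, $\eta$ and the number of iterations.

The lower bound needs a remainder too. Take a single block with small $\xi$, let $\hat x=(a,\xi)$, and run RSK. With probability $\frac12$, the first step gives $x_1=\hat x$. The flow has $\Delta(Y(t))\ge\xi^2e^{-4\xi^2t}\Delta_0$. For $\epsilon=\xi^2/e$ it follows that
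$$\mathbb E\big(t(\epsilon)/h-K(\epsilon/2)\big)_+\ge\frac12\Big(\frac1{2e\epsilon}-1\Big).$$
This matches the order $1/\epsilon$ in Theorem 4.4(b).

### 5.2 The width of the cutoff

Let $A=I_n$ with $n\ge2$, and let $b=e_1$. Then $s_*=1$. Let $B_k$ count the draws of the first row during the first $k$ iterations. We have $x_k=0$ as long as $\alpha B_k/\eta\le\lambda$, and $B_k$ is binomial with parameters $k\eta$ and $1/n$. By the central limit theorem, for every fixed $C$, the probability that $x_k=0$ at $k=\lceil k_\lambda+C\sqrt\lambda\rceil$ stays bounded away from zero. The width $\sqrt\lambda$ cannot be reduced.

Now append a column of very small norm. The polytope $\mathcal P$ and the time $s_*$ do not change, and $k_\lambda$ barely changes. The constant $\gamma$ in (1.4), however, becomes arbitrarily large.

### 5.3 The threshold $\alpha_c$

Let $A$ have entries $\pm1$, and let $\eta=1$. Suppose that every set in $\mathcal J$ lies in the support of $\hat x$, which has $\ell$ elements. Then $\alpha_c=2n/\ell$ by (4.14).

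Let $\alpha\ge\alpha_c$, and suppose that $x_k\to\hat x$. For large $k$, the increments of $x_k$ and $x_k^*$ agree on the support of $\hat x$. If row $i$ is drawn, the left inequality in (2.1) gives
$$\Delta_{k+1}\ge\Delta_k+\frac\alpha n\Big(\frac{\alpha\ell}{2n}-1\Big)(\langle a_i,x_k\rangle-b_i)^2\ge\Delta_k.$$
But $\Delta_k\to0$ by Lemma 3.2(c), so $\Delta_k=0$ for large $k$. For $\alpha\ge\alpha_c$, the method can therefore converge only by landing exactly on $\hat x$.

## 6 Conclusion

RSKA follows a single deterministic curve. The relaxation parameter sets its speed along that curve. The batch size determines how large this speed may be and how far the iterates scatter. This gives two-sided iteration counts on every instance and confirms the speedup $\alpha^*$ predicted in [23], up to a remainder that is unavoidable in general. It also shows that $\alpha^*$ is not the best choice when $\lambda$ is large.

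The constants in the cutoff window depend on the instance, and we have shown $\alpha_c$ to be sharp only in the case of Section 5.3. The exact threshold for general matrices and batch sizes remains open.
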